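# A Short Proof of Oracle-Efficient PAC RL with Rich Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Dann, Jiang, Krishnamurthy, Agarwal, Langford and Schapire that reinforcement learning with rich observations and deterministic hidden dynamics is both sample-efficient and oracle-efficient under realizability alone. We give a short proof through a simpler algorithm. Memoized dynamic programming estimates the optimal value of any action sequence, and a single forward pass turns these estimates into a policy. The argument needs no version space, no exploration-on-demand loop and no termination test. It matches or improves every bound in the original theorem.

## 1 Introduction

This paper concerns episodic reinforcement learning (RL) in which a few hidden states emit complex observations, and the learner generalizes through a policy class $\Pi$ and a value function class $\mathcal G$. The aim is to find a near-optimal policy from few episodes, accessing the two classes only through standard optimization oracles.

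Dann et al. [1] proved that this is possible when the hidden dynamics are deterministic and the classes contain the optimal policy $\pi^\star$ and the optimal value function $g^\star$. Their algorithm, VALOR, searches the tree of action sequences and prunes a node when all surviving value functions agree on it. Pruning can leave the policy untrained on states that matter. An outer loop therefore repeatedly fits a policy, evaluates it, and resumes the search along its trajectories. The analysis must keep $g^\star$ feasible for a growing set of constraints, transfer a pooled policy guarantee to each learned state, and show that every failed evaluation uncovers an unlearned state.

Our proof rests on two observations.

1. **Values can be memoized.** Since $g^\star\in\mathcal G$, two action sequences that no function in $\mathcal G$ tells apart have nearly the same optimal value. Dynamic programming with a lookup table therefore estimates the optimal value of any action sequence, while storing each hidden state at most once.
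2. **Given values, one pass suffices.** The state distribution at time $h$ depends only on the policies for earlier times. We can fit the policy for time $h$ on the distribution it will face and never revise it.

The main theorem of [1] is phrased as a pair of guarantees for VALOR, one computational and one statistical. We prove both guarantees for the algorithm just outlined, with the same hypotheses, oracles and form of output. The simplification comes from changing the algorithm, and we do not reanalyze VALOR's own pseudocode. Section 4 states the algorithm and the theorems, and Appendix A contains the complete proofs.

## 2 Related Work

The model, and depth-first search for it, are due to Krishnamurthy et al. [2], whose algorithm enumerates the function class. The closest work is [1], from which we take the storage of one scalar value per visited state and the computation of Bellman backups by classification. Our identity test is the two-sample test of [1, Appendix C.1], a maximum mean discrepancy [3]. There it is combined with regression and exploration on demand, and analyzed under a completeness assumption stronger than realizability. Another algorithm [1, Appendix C.2] avoids exploration on demand, but it also requires completeness.

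Fitting one time step after another is the forward training of Ross and Bagnell [4], used with value labels as in [5] and analyzed by the performance difference identity [6]. Mhammedi et al. [7] also follow a recursive value search with imitation, using a local simulator and either an action gap or realizability of all policy values. Saving the tests that have distinguished states is familiar from automata learning [8] and appears in RL in [9]. Our count of the saved tests adapts the cycle argument for greedy spanners [10].

Other algorithms for deterministic dynamics make different representation assumptions, such as a class that predicts paths from observations [11] or linear structure [12, 13]. We know of no earlier simplification of the theorem of [1] under its own assumptions.

## 3 Setting and Background

An episode has $H$ levels. Each level has its own set of at most $M$ hidden states, and the action set $\mathcal A$ has size $K$. In hidden state $s$ the learner sees an observation $x\sim s$ and chooses an action $a$. It receives a reward whose law depends on $(x,a)$ and has mean $\bar r(x,a)$, and it moves to the state $s\circ a$. The initial state and the transitions are deterministic. Observations determine the hidden state through a map unknown to the learner. Rewards are nonnegative and total at most $1$ in each episode.

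A *path at level $h$* is a sequence $p$ of $h-1$ actions. It always reaches the same state, so we write $p$ for that state when convenient. Replaying $p$ yields one fresh sample from the state per episode.

Let $g^\star$ be the optimal value function on observations and $\pi^\star$ the optimal policy. Put $V^\star(s)=\mathbf E_{x\sim s}[g^\star(x)]\in[0,1]$, with $V^\star(s)=0$ at level $H+1$, and define

$$Q^\star(s,\pi)=\mathbf E_{x\sim s}\big[\bar r(x,\pi(x))+V^\star(s\circ\pi(x))\big].$$

The Bellman equation says that $g^\star(x)=\max_a\{\bar r(x,a)+V^\star(s\circ a)\}$ for $x$ emitted by $s$, with the maximum attained at $\pi^\star(x)$. Averaging over $x$ gives

$$0\le Q^\star(s,\pi)\le Q^\star(s,\pi^\star)=V^\star(s)\qquad\text{for all } s,\pi. \tag{1}$$

We write $V^\pi$ for the expected return of a policy and $V^\star$ for the optimal expected return. As in [1], the output may use a different member of $\Pi$ at each level.

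### 3.1 Function Classes and Oracles

The learner is given finite classes $\Pi\subset(\mathcal X\to\mathcal A)$ and $\mathcal G\subset(\mathcal X\to[0,1])$ on the observation space $\mathcal X$. We use two of the oracles of [1], each with additive error $\theta$.

**Cost-sensitive classification (CSC).** Given observations $x_j$ and cost vectors $c_j\in\mathbb R^K$, this oracle minimizes the average of $c_j(\pi(x_j))$ over $\pi\in\Pi$.

**Linear programming (LP).** This oracle maximizes $\sum_j\alpha_j g(x_j)$ over $g\in\mathcal G$. In [1] it also accepts linear constraints, which we never need.

An algorithm is *oracle-efficient* if its numbers of oracle calls and basic operations are polynomial. Evaluating a function returned by an oracle counts as a basic operation.

For samples of observations $D,D'$ with empirical means $\hat{\mathbf E}_D,\hat{\mathbf E}_{D'}$, and for states $s,s'$, write

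$$\mathrm{gap}_g(D,D')=\big|\hat{\mathbf E}_D[g]-\hat{\mathbf E}_{D'}[g]\big|,\qquad \mathrm{gap}_g(s,s')=\big|\mathbf E_{x\sim s}[g(x)]-\mathbf E_{x\sim s'}[g(x)]\big|.$$

Two LP calls, one for each sign, maximize $\mathrm{gap}_g(D,D')$ over $\mathcal G$ to within $\theta$.

## 4 FORME: A One-Pass Oracle-Efficient Algorithm

We call the algorithm FORME (FORward training with MEmoized values). It keeps tables $T_1,\dots,T_H$ and a list $W\subset\mathcal G$ of *witnesses*, all initially empty. The parameters $\theta,\tau,m,n$ are set at the start of Appendix A. Every maximization over $\Pi$ or $\mathcal G$ is performed by an oracle and is accurate only to within $\theta$.

```
Algorithm 1: Main algorithm
 1  for h = 1, ..., H:
 2      run π̂_1, ..., π̂_{h-1} in m episodes, giving paths p_1, ..., p_m at level h
 3      Q̂_i ← Backup(p_i) for i = 1, ..., m
 4      π̂_h ← argmax over π ∈ Π of (1/m) Σ_i Q̂_i(π)              // CSC
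 5  return π̂ = (π̂_1, ..., π̂_H)

Algorithm 2: Backup(p)
 6  v_a ← Value(p∘a) for each action a
 7  draw Kn fresh triples (x_j, a_j, r_j) at p, with a_j uniform
 8  return the function Q̂(π) = (1/n) Σ_j 1{π(x_j) = a_j} (r_j + v_{a_j})

Algorithm 3: Value(p), for p at level h
 9  if h = H+1: return 0
10  D ← n fresh observations at p
11  for each entry (D', v') of T_h:
12      if gap_w(D, D') ≤ 2τ for all w ∈ W:
13          g ← argmax over g ∈ G of gap_g(D, D')                // two LPs
14          if gap_g(D, D') ≤ θ: return v'
15          add g to W
16  Q̂ ← Backup(p);  v ← min{1, max over π ∈ Π of Q̂(π)}          // CSC
17  add (D, v) to T_h and return v
```

**Details of the lookup.** Value searches for a stored sample that $\mathcal G$ cannot distinguish from the new one. If it finds none, it performs a Bellman backup and stores the result. Lines 12 and 15 serve only to save LP calls, by trying old witnesses before asking the oracle for a new one. Deleting them leaves the PAC proof intact and multiplies the bound on LP calls by at most $M$.

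**Details of the policy optimization.** The quantity $-\hat Q(\pi)$ is the average cost of $\pi$ on the $Kn$ examples $x_j$ with costs $c_j(a)=-K\mathbf 1\{a=a_j\}(r_j+v_{a_j})$. The maximization in Line 16 is thus one CSC call. Line 4 is one CSC call on the union of $m$ such data sets of equal size.

### 4.1 What is simpler than in VALOR?

VALOR's identity test is constrained by the stored values, so its analysis must track value errors and the feasibility of $g^\star$ together. Our test looks only at observations, and its correctness is the triangle inequality.

Either test may prune a state that has never been seen. In VALOR that state is then missing from the policy's training data, which is why exploration on demand is needed. In FORME a match copies only a number, and that number is accurate even when the two states differ. The policy's training data come from Lines 2–3, whatever the tables contain.

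Finally, VALOR trains on a pool of states whose weights need not resemble their visitation probabilities, and its analysis loses a factor equal to the size of the pool. Our pool is a sample from the visitation distribution, so the corresponding factor is $2$.

### 4.2 Computational and Sample Complexity of FORME

**Theorem 1 (Oracle efficiency).** *In the setting of Section 3, suppose that $\pi^\star\in\Pi$ and $g^\star\in\mathcal G$, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, FORME makes at most $(M+1)H$ CSC calls, $O\big(\frac{MKH^2}{\epsilon}\log\frac{MH}{\delta}\big)$ LP calls, and polynomially many basic operations. The oracle accuracy required is $\theta=\epsilon/(32H^2)$.*

**Theorem 2 (PAC bound).** *Under the hypotheses of Theorem 1, with probability at least $1-\delta$ the output $\hat\pi\in\Pi^H$ satisfies $V^\star-V^{\hat\pi}\le\epsilon$, and the number of episodes is*

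$$\tilde O\Big(\frac{M^3H^6K}{\epsilon^3}\log(|\mathcal G||\Pi|/\delta)\log(1/\delta)\Big).$$

Here $\tilde O$ hides logarithms of $M,K,H,1/\epsilon$ and iterated logarithms of $1/\delta$. Logarithms in asymptotic bounds are taken to be at least $1$. With $\Lambda=\log(|\mathcal G||\Pi|/\delta)$, the bounds compare with those of [1, Section 4.2] as follows.

| | VALOR | FORME |
|---|---|---|
| Episodes, $\tilde O(\cdot)$ | $M^3H^8K\epsilon^{-5}\Lambda\log^3(1/\delta)$ | $M^3H^6K\epsilon^{-3}\Lambda\log(1/\delta)$ |
| CSC calls, $O(\cdot)$ | $MH^2\epsilon^{-1}\log(MH/\delta)$ | $MH$ |
| LP calls, $O(\cdot)$ | $MKH^2\epsilon^{-1}\log(MH/\delta)$ | the same, without constraints |
| Oracle error tolerated | $\tilde O(\epsilon^2/(MH^3))$ | $\epsilon/(32H^2)$ |

Appendix A.6, which neither theorem needs, lowers $M^3$ to $M$ by changing one parameter.

## 5 Conclusion

With deterministic hidden dynamics, oracle-efficient PAC RL reduces to memoized value estimation and forward training. Determinism matters because it lets the learner return to any visited hidden state by replaying actions. The argument therefore says nothing about stochastic dynamics, the subject of the separate hardness results in [1].

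## Appendix A: Analysis of FORME

The parameters are

$$\theta=\frac{\epsilon}{32H^2},\qquad \tau=\frac{\theta}{4M},\qquad L=\ln\frac{2MH}{\delta},\qquad m=\Big\lceil\frac{4MHL}{\epsilon}\Big\rceil,$$

$$B=H(m+M),\qquad N=(K+1)B,\qquad n=\Big\lceil\frac{10}{\tau^2}\ln\frac{4N|\mathcal G||\Pi|}{\delta}\Big\rceil.$$

### A.1 Concentration

Call a data set from Line 10 *accurate* if $\hat{\mathbf E}_D[g]$ is within $\tau$ of its mean $\mathbf E_{x\sim p}[g(x)]$ for every $g\in\mathcal G$. Call a data set from Line 7 *accurate* if $\hat Q(\pi)$ is within $\tau$ of its mean $\mathbf E_{x\sim p}[\bar r(x,\pi(x))+v_{\pi(x)}]$ for every $\pi\in\Pi$. Let $\mathcal E$ be the event that all data sets drawn in these two lines are accurate.

For accurate samples $D$ from $s$ and $D'$ from $s'$, the triangle inequality gives

$$\big|\mathrm{gap}_g(D,D')-\mathrm{gap}_g(s,s')\big|\le2\tau\qquad\text{for all }g\in\mathcal G. \tag{2}$$

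**Lemma 3.** *As long as all data sets drawn so far are accurate, Line 16 is reached at most once per hidden state, and at most $B$ calls to Backup and $KB$ calls to Value are begun.*

*Proof.* Recursion moves to strictly deeper levels, so a call to Value finishes before the next one at its level begins. If a call at state $s$ reaches Line 16, every later call at $s$ therefore has that call's entry in the table. By (2), all gaps to this entry are at most $2\tau\le\theta$. The later call thus returns in Line 14, at this entry or an earlier one.

It follows that Backup is called at most $MH$ times from Line 16 and at most $Hm$ times from Line 3. Each of these calls invokes Value $K$ times. ∎

**Lemma 4.** $\mathbf P(\mathcal E)\ge1-\delta/2$.

*Proof.* We use Bernstein's inequality: a sum $Z$ of independent $[0,b]$-valued variables with total variance at most $\sigma^2$ satisfies

$$\mathbf P(|Z-\mathbf EZ|>t)\le2\exp\Big(-\frac{t^2}{2\sigma^2+2bt/3}\Big).$$

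Condition on the history just before a data set is drawn. This fixes its path and, in Line 7, the numbers $v_a\in[0,1]$. Each of $n\hat{\mathbf E}_D[g]$ and $n\hat Q(\pi)$ is then a sum of independent $[0,2]$-valued terms with total variance at most $4n$. For $n\hat Q(\pi)$ this holds because each of its $Kn$ terms is nonzero with probability at most $1/K$.

Take $t=n\tau$ and a union bound over $\mathcal G$ or $\Pi$. The data set is inaccurate with probability at most $2|\mathcal G||\Pi|e^{-n\tau^2/10}\le\delta/(2N)$. So with probability at least $1-\delta/2$, none of the first $N$ data sets is inaccurate. Each call draws at most one data set of its own, so Lemma 3 then rules out an $(N+1)$st. ∎

### A.2 Counting Oracle Calls

*Proof of Theorem 1.* Assume $\mathcal E$. By Lemma 3, Lines 4 and 16 make at most $H+MH$ CSC calls. Each execution of Line 13 either ends one of the at most $KB$ calls to Value or leads to Line 15. It remains to count executions of Line 15.

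For each such execution, draw an edge between the hidden states of $D$ and $D'$. Suppose that $k$ of these edges form a cycle, counting loops and pairs of parallel edges as cycles. Let the oldest edge of the cycle come from samples $D,D'$ and witness $g$. Every other edge passed Line 12 while $g$ was in $W$, so by (2) its endpoints have $g$-gap at most $4\tau$. Going around the cycle and applying (2) once more gives

$$\theta<\mathrm{gap}_g(D,D')\le4(k-1)\tau+2\tau<4k\tau. \tag{3}$$

Thus $k>M$, which is impossible within one level. The edges therefore form a forest, and there are fewer than $MH$ of them.

The number of LP calls is at most $2(KB+MH)=O(MKH^2L/\epsilon)$. The tables, the list $W$ and all data sets have polynomial size, so the oracle inputs and the remaining work are polynomial too. ∎

### A.3 Estimated Values

**Lemma 5.** *Let $e_h=4(H+1-h)\theta$. On $\mathcal E$, every call to Value at a path $p$ of level $h$ returns a number within $e_h$ of $V^\star(p)$. Every call to Backup at such a path satisfies*

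$$|\hat Q(\pi)-Q^\star(p,\pi)|\le e_{h+1}+\tau\qquad\text{for all }\pi\in\Pi. \tag{4}$$

*Proof.* We use downward induction on $h$. Value is exact at level $H+1$. At level $h\le H$, each $v_a$ has error at most $e_{h+1}$, so accuracy of the data set gives (4).

By (1) and $\pi^\star\in\Pi$, we have $\max_{\pi\in\Pi}Q^\star(p,\pi)=V^\star(p)\le1$. Hence every value computed in Line 16, and so every value stored in $T_h$, has error at most $e_{h+1}+\tau+\theta\le e_h$.

Suppose instead that Line 14 returns the value stored for a state $s'$. Since $g^\star\in\mathcal G$ and Line 13 is accurate to within $\theta$, we have $\mathrm{gap}_{g^\star}(D,D')\le2\theta$. By (2), $|V^\star(p)-V^\star(s')|\le2\theta+2\tau$. The total error is at most $e_{h+1}+3\theta+3\tau\le e_h$, because $\tau\le\theta/4$. ∎

### A.4 Policy Performance

**Proposition 6.** *With probability at least $1-\delta$, the event $\mathcal E$ holds and $V^\star-V^{\hat\pi}\le\epsilon$.*

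*Proof.* Let $d_h$ be the law of the level-$h$ state under $\hat\pi$, and let $\hat d_h$ be the empirical law of the $m$ states reached in Line 2 in round $h$. The law $d_h$ depends only on $\hat\pi_1,\dots,\hat\pi_{h-1}$. Given the history before round $h$, the count $Z=m\hat d_h(s)$ is therefore binomial with parameters $m$ and $d_h(s)$, and

$$\mathbf E[e^{-Z}]=\big(1-(1-e^{-1})d_h(s)\big)^m\le e^{-md_h(s)/2}.$$

Markov's inequality gives $\mathbf P\big(Z<md_h(s)/2-L\big)\le e^{-L}=\delta/(2MH)$. By Lemma 4 and a union bound, with probability at least $1-\delta$ we have both $\mathcal E$ and

$$d_h(s)\le2\hat d_h(s)+2L/m\qquad\text{for all }h\text{ and all }s\text{ at level }h. \tag{5}$$

Assume both, and put $\Delta_h(s)=V^\star(s)-Q^\star(s,\hat\pi_h)$, which lies in $[0,1]$ by (1). The policy $\pi^\star$ is a candidate in Line 4, so (1) and (4) give

$$\sum_s\hat d_h(s)\Delta_h(s)=\frac1m\sum_{i=1}^m\big(Q^\star(p_i,\pi^\star)-Q^\star(p_i,\hat\pi_h)\big)\le2(e_{h+1}+\tau)+\theta\le8H\theta.$$

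By (5), $\sum_sd_h(s)\Delta_h(s)\le16H\theta+2ML/m\le\epsilon/H$. Telescoping along an episode of $\hat\pi$, with states $s_h$ and rewards $r_h$, yields

$$V^\star-V^{\hat\pi}=\sum_{h=1}^H\mathbf E\big[V^\star(s_h)-r_h-V^\star(s_{h+1})\big]=\sum_{h=1}^H\sum_sd_h(s)\Delta_h(s)\le\epsilon.\qquad∎$$

### A.5 Proof of Theorem 2

Proposition 6 gives the accuracy of $\hat\pi$. On $\mathcal E$, Lemma 3 shows that Lines 2, 7 and 10 together use at most

$$Hm+2KBn=O\Big(K\cdot\frac{MH^2L}{\epsilon}\cdot\frac{M^2H^4}{\epsilon^2}\ln\frac{N|\mathcal G||\Pi|}{\delta}\Big)$$

episodes, which is the stated bound. ∎

### A.6 Extension: Linear Dependence on $M$

In [1, Appendix B.7], a better sample bound is obtained for a variant of VALOR that uses an oracle for simultaneous classification constraints. FORME attains that bound with its oracles unchanged.

**Theorem 7.** *Put $\ell=2\lceil\log_2(2M)\rceil$ and run FORME with $\tau=\theta/(4\ell)$. Then Theorems 1 and 2 hold, with the number of episodes reduced to*

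$$\tilde O\Big(\frac{MH^6K}{\epsilon^3}\log(|\mathcal G||\Pi|/\delta)\log(1/\delta)\Big).$$

*Proof.* In Appendix A.5, the factor $M^2$ becomes $\ell^2$. All other steps, except the count of edges in Appendix A.2, use only $\tau\le\theta/4$. It therefore suffices to show that each level has at most $2M$ edges.

By (3), every cycle has more than $\ell\ge2$ edges, so the graph is simple. If a level had more than $2M$ edges, repeatedly deleting vertices of degree at most $2$ would leave a nonempty subgraph of minimum degree at least $3$. From any of its vertices there would be at least $2^{\ell/2}>M$ non-backtracking walks of length $\ell/2$. Two of them would end at the same vertex, and their union would contain a cycle with at most $\ell$ edges. This is a contradiction. ∎
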